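# On Inference Operators for the Null Sets of Petri Nets

Claude

*Autonomous unpublished manuscript*

An inference operator reads longer and longer initial words of an infinite sequence and tries to settle on a law which the sequence obeys. In **[Go]** and **[Blu]** the law is a program. Lindner **[Li]** proposed to admit any constructively described null set as a law, and carried this out for finite automata.

His main theorem (**[Li]**, Theorem 11, sharpened by Theorem 15) gives one recursive operator for the union $\mathfrak N_R$ of all regular $G_\delta$ null sets. On each sequence in $\mathfrak N_R$ it converges to a smallest regular $G_\delta$ null set whose closure, again null, contains the sequence. He also covers $\mathfrak N_R$ by one totally recursive test (Theorem 12).

The scope of this result is now known exactly. By Staiger **[St]**, a regular set is null if and only if each of its members omits some word. So $\mathfrak N_R$ consists of the sequences with a missing subword. Lindner's method lists the null sets in advance, using a decision procedure for nullity. It therefore also applies to closed sets given by deterministic pushdown automata, where **[EKM]** supplies such a procedure.

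Here we extend the theorem to a class with no such procedure: the sets accepted by nondeterministic Petri nets under the Büchi condition. We allow any number of counters and silent transitions, and we impose no topological restriction. By **[FiSk]** these sets need not be Borel, and recoding the letters turns such an example into a null set. Nondeterministic weighted automata on random words are studied in **[MiOt]**, without the requirement that counters stay nonnegative. In the probabilistic nets of **[ACMSS]**, choices are made without knowledge of the future, whereas an accepting run may depend on the whole input.

Let $X=\{0,1\}$, let $\lambda$ be the empty word, and let $\mu$ be the uniform product measure on $X^\omega$. A *sequential test* is a uniformly enumerable family $Y_k\subseteq X^*$ with $\mu(Y_kX^\omega)\le 2^{-k}$. It describes the null set $\mathfrak N_Y=\bigcap_kY_kX^\omega$. It is *totally recursive* if $\mu(Y_kX^\omega)$ is computable uniformly in $k$ (see **[Sch]**).

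We present Petri nets as vector addition systems with states. A *net* $\mathfrak A$ consists of:

(N1) a finite set $Q$ of states, some of them accepting, and a number $d\ge0$ of counters;

(N2) finitely many transitions $(p,a,v,p')\in Q\times(X\cup\{\lambda\})\times\mathbb Z^d\times Q$;

(N3) an initial configuration $c_0\in Q\times\mathbb N^d$.

The *label* of a path is the product of its $a$'s, and its *effect* eff is the sum of its $v$'s. A path starting in $p$ is a *run* from $(p,x)$ if $x+\operatorname{eff}(\pi)\ge0$ for each initial piece $\pi$. A net is *deterministic* if it has no $\lambda$-transitions and at most one transition for each state and letter. Let $\operatorname{Pr}(\mathfrak A)$ be the set of labels of finite runs from $c_0$, and put

$$L(\mathfrak A)=\{\xi\in X^\omega:\ \xi\text{ labels a run from }c_0\text{ with infinitely many visits to accepting states}\},$$

$$K(\mathfrak A)=\{\xi\in X^\omega:\ \text{every initial word of }\xi\text{ is in }\operatorname{Pr}(\mathfrak A)\}.$$

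The first set is analytic, hence measurable. The second is closed and contains the first. Let $\mathfrak N_P$ be the union of all null sets of the form $L(\mathfrak A)$. We prove the following.

(I) One recursive operator converges exactly on $\mathfrak N_P$. Its limit on $\xi$ is a smallest net $\mathfrak A$ for which $K(\mathfrak A)$ is a null set containing $\xi$. Moreover, one totally recursive test covers $\mathfrak N_P$ (Theorems 8 and 9).

(II) $\mathfrak N_P$ is strictly larger than $\mathfrak N_R$, and also than the corresponding union for deterministic nets (Theorem 10).

(III) The property $\mu(K(\mathfrak A))>0$ is enumerable but undecidable (Theorems 7 and 11). Its enumerability is the main step towards (I).

(IV) The counters cannot be replaced by a stack. No recursive operator finds in the limit, for every member of a closed context-free null set, a closed null set containing it (Theorem 13).

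We begin by passing from the sets $L(\mathfrak A)$ to the closed sets $K(\mathfrak A)$. Write $(p,x)\le(p',x')$ if $p=p'$ and $x\le x'$. A run from $c$ is also a run from every $c'\ge c$. A finite run *covers* every configuration below its last one.

We also admit *extended configurations* $\hat c\in Q\times(\mathbb N\cup\{\infty\})^d$, in which an infinite counter stays infinite. Write $K(\hat c)$ for the set $K$ with starting point $\hat c$, and $I(\hat c)$ for the set of $\xi\in X^\omega$ labelling an infinite run from $\hat c$. A word $u$ *leads to* $\hat c$ if every ordinary configuration $c\le\hat c$ is covered by a run from $c_0$ with label $u$.

By Karp and Miller **[KaMi]**, one can decide, given a net and $\hat c$, whether every ordinary $c\le\hat c$ is covered by some run from $c_0$. Taking the product with an automaton for the word $u$, we see that "$u$ leads to $\hat c$" and "$u\in\operatorname{Pr}(\mathfrak A)$" are decidable.

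A *folding* of $\mathfrak A$ is obtained by choosing some counters and a bound respected by $c_0$, storing these counters in the state, and forbidding them to exceed the bound. An infinite run is *unbounded* if every counter is unbounded along it; for $d=0$ this is no condition. Every infinite run from $c_0$ is an unbounded run of one of the countably many foldings. The next lemma is the pumping argument behind **[KaMi]**.

LEMMA 1. *If an unbounded run from $c$ visits $q$ infinitely often, then every configuration with state $q$ can be covered from $c$, using only transitions of this run.*

*Proof.* For each counter $i$, choose a sequence of times along which it increases strictly. By Dickson's lemma, two of these times $s_i<t_i$ carry configurations $c_{s_i}\le c_{t_i}$. The piece between them is a closed path whose effect is nonnegative, and positive in coordinate $i$. For each $i$, insert $n$ extra copies of this piece at time $s_i$, and stop at a later visit to $q$. The result is a run ending with all counters at least $n$. ∎

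The closure of a null set $L(\mathfrak A)$ need not be null, as $X^*0^\omega$ shows. The following takes the place of Lemma 3 of **[Li]**.

LEMMA 2. *If $\mu(L(\mathfrak A))=0$ and $\xi\in L(\mathfrak A)$, there is a net $\mathfrak B$ with $\xi\in K(\mathfrak B)$ and $\mu(K(\mathfrak B))=0$. If $\mathfrak A$ is deterministic, $\mathfrak B$ can be chosen deterministic.*

*Proof.* After folding, we may assume that $\xi$ has an unbounded accepting run. The transitions used infinitely often form a strongly connected subnet $\mathfrak S$, which contains an accepting state $q$ and a transition reading a letter. Cut the run at a configuration $c=(q,x)$ after which it stays in $\mathfrak S$, and write $\xi=u\eta$ accordingly.

Let $K$ be the set $K(c)$ formed in $\mathfrak S$. Then $\xi\in uK$, and $uK=K(\mathfrak B)$ for the net which reads $u$ and then behaves like $\mathfrak S$ from $c$. It remains to show that $\theta=\mu(K)$ is zero. Suppose $\theta>0$.

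For each state $p$ of $\mathfrak S$, fix a path $\gamma_p$ in $\mathfrak S$ from $p$ to $q$ with nonempty label. Choose $n$ so large that every $\gamma_p$ is a run from $(p,(n,\dots,n))$ covering $c$. By Lemma 1, some run $\gamma$ from $c$ covers $c'=(q,x+(n,\dots,n))$. Let $r_p$ be the label of $\gamma_p\gamma$, and put

$$V=\{wr_p:\ w\text{ labels a run of }\mathfrak S\text{ from }c\text{ ending in state }p\}.$$

Each word of $V$ is nonempty and labels a run from $c'$ which covers $c'$. Hence $uu'V^\omega\subseteq L(\mathfrak A)$, where $u'$ is the label of $\gamma$.

If $w$ is an initial word of a member of $K$, the conditional measure of $VK$ in $wX^\omega$ is at least $\theta\min_p2^{-|r_p|}$. By Lévy's zero-one law, $K\setminus VK$ is null. Hence so is $Z=X^*(K\setminus VK)$. Since $K\setminus Z\subseteq V(K\setminus Z)$, we have $K\setminus Z\subseteq V^\omega$. Thus $\mu(L(\mathfrak A))>0$, a contradiction. ∎

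With silent transitions, a member of $K(\mathfrak A)$ may have no infinite run from $c_0$. Extended configurations remove this difficulty.

LEMMA 3. *$K(\mathfrak A)$ is the union of the sets $u\,I(\hat c)$ for which $u$ leads to $\hat c$.*

*Proof.* A finite run from $\hat c$ is a run from some ordinary $c\le\hat c$. So each of these sets lies in $K(\mathfrak A)$.

Conversely, let $\xi\in K(\mathfrak A)$. Consider all triples $(u,\hat c,\eta)$ such that $\xi=u\eta$, $u$ leads to $\hat c$, and $\eta\in K(\hat c)$. One of them is $(\lambda,c_0,\xi)$. Choose one for which $\hat c$ has as many infinite counters as possible.

For each $n$, take a run from $\hat c$ on the first $n$ letters of $\eta$. Let $c_{n,t}$ be its configuration just after letter $t$, with $c_{n,0}=\hat c$. Along a diagonal subsequence of $n$, each $c_{n,t}$ converges to an extended configuration $\hat c_t$.

The word $u\eta(1)\cdots\eta(t)$ leads to each $c_{n,t}$, and therefore to $\hat c_t$. Also $c_{n,t}\le\hat c_t$ for large $n$ in the subsequence, so the rest of $\eta$ lies in $K(\hat c_t)$. By maximality, $\hat c_t$ has the same infinite counters as $\hat c$. Hence $c_{n,t}=\hat c_t$ for large $n$ in the subsequence. So for every $t$ there is a run from $\hat c_t$ to $\hat c_{t+1}$ with label $\eta(t+1)$, and $\eta\in I(\hat c)$. ∎

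Let $\mathfrak A_{\hat c}$ be the net started in $\hat c$, with its infinite counters deleted and all states accepting. Then $I(\hat c)=L(\mathfrak A_{\hat c})$, and $uI(\hat c)$ is also accepted by a net. Lemmas 2 and 3 therefore give

COROLLARY 4. *$\mathfrak N_P$ is the union of all null sets of the form $K(\mathfrak A)$.*

We now look for finite witnesses of positive measure. Fix a net. We first cut a random sequence into independent blocks, between which paths can be rerouted. The rerouting is related to the transition classes of Allahbakhshi and Quas **[AlQu]**.

For $w\in X^+$, let $R_w$ be the set of pairs $(p,p')$ such that some path from $p$ to $p'$ has label $w$; counters are ignored here. These relations form a finite semigroup $S$, with $R_{ww'}=R_wR_{w'}$. Choose, by a fixed algorithm, $z\in X^+$ such that $e=R_z$ is an idempotent in the minimal ideal of $S$. Then $e$ is a transitive relation, and $eSe$ is a group with identity $e$. Put

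$$W=\{uz^4:\ u\in X^*,\ R_{zuz}=e\}.$$

Let $W_0$ consist of the words of $W$ with no proper initial word in $W$. The set of *blocks* is

$$B=\{z^2uz^2:\ uz^4\in W_0\}.$$

All three sets are regular, and $z^4\in B$. Every $w\in B^+$ has $R_w=e$ and can be written $w=zw'z$ with $R_{w'}=e$.

For any word $w$, the inverse of $R_{zwz}$ in $eSe$ is $R_{zvz}$ for some $v$ with $|v|\le|S|$. Then $wzvz^4\in W$. So every word can be extended into $W$ by at most $\ell=5|z|+|S|$ letters. The probability that a random sequence has no initial word in $W$ of length at most $k\ell$ is therefore at most $(1-2^{-\ell})^k$.

Consequently almost every $\xi$ factors uniquely over $W_0$:

$$\xi=u_0z^4\,u_1z^4\,u_2z^4\cdots=u_0z^2\,b_1b_2\cdots,\qquad b_i=z^2u_iz^2. \tag{1}$$

The blocks $b_i$ are independent, take each value $b\in B$ with probability $2^{-|b|}$, and have lengths with an effective exponential tail bound.

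For $(p,p')\in R_w$, the *standard path* is the first of the shortest paths from $p$ to $p'$ with label $w$. It has at most $2|Q||w|$ transitions. So each coordinate of its effect is at most $\kappa|w|$ in absolute value, for a computable constant $\kappa$.

Let $(q,q)\in e$. A *plan* at $q$ of order $n\ge1$ assigns to each $n$-tuple of blocks a closed path at $q$ labelled by their product, this path being the standard one for all but finitely many tuples. Its *mean* is the expected effect of the path assigned to $(b_1,\dots,b_n)$. We call $q$ *favourable* if $(q,q)\in e$ and the means of some nonempty finite list of plans at $q$, repetitions allowed, have a sum which is positive in every coordinate.

LEMMA 5. *The favourable states can be enumerated, uniformly in the net. If $q$ is favourable, then $\mu(I(q,x))>0$ for some $x\in\mathbb N^d$.*

*Proof.* A plan is a finite object, and by the tail bound its mean can be computed to any precision. This gives the first assertion.

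For the second, apply the plans of the list cyclically to consecutive groups of the blocks $b_1,b_2,\dots$. The rounds are independent, identically distributed closed paths with integrable length and positive mean effect. Almost surely, every coordinate of the effect of $k$ rounds grows linearly in $k$, while round $k$ has length $o(k)$. So the effects of all initial pieces are almost surely bounded below. For some $x$, then, $b_1b_2\cdots\in I(q,x)$ with positive probability. Finally, $b_1b_2\cdots=z^2\eta$ with $\eta$ distributed according to $\mu$. ∎

For the converse we must exclude that a net survives without positive drift by exploiting its knowledge of the future. The proof uses an almost additive function on words, of the kind studied on groups in **[BjHa]**. Its last step adapts Kesten's theorem that stationary sums tending to infinity grow linearly **[Ke]**.

LEMMA 6. *If the sequences which label an unbounded run from $c_0$ do not form a null set, then some such run visits a favourable state infinitely often.*

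*Proof.* For a run on a sequence of the form (1), let $p_i$ be its state just after reading $u_0z^2b_1\cdots b_i$. Then $(p_i,p_{i+1})\in e$. By countable additivity there are an index $j$, a state $q$, and a non-null set $E$ of sequences, each having an unbounded run with $p_j=q$ and with $p_i=q$ infinitely often. Transitivity gives $(q,q)\in e$. Put

$$C=\{p:\ (q,p)\in e\text{ and }(p,q)\in e\}.$$

Then $C\times C\subseteq e$, and a chain of $e$-steps beginning and ending in $C$ stays in $C$. In particular, these runs have $p_i\in C$ for all $i\ge j$.

Suppose that $q$ is not favourable; then $d\ge1$. The convex hull of the means of all plans at $q$ misses the open positive orthant. Otherwise some rational convex combination would be positive, and we could clear denominators. By separation there is $y\in\mathbb R^d$, with $y\ge0$ and $\sum y_i=1$, such that $y\cdot m\le0$ for every such mean $m$.

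Call $y\cdot\operatorname{eff}(\pi)$ the *value* of a path $\pi$. For $w\in B^+$, let $f(w)$ be the supremum of the values of closed paths at $q$ with label $w$. Put $f_n=f(b_1\cdots b_n)$ and $f_0=0$. Clearly

$$f(w)\ge-\kappa|w|,\qquad f(ww')\ge f(w)+f(w'). \tag{2}$$

Replacing standard paths by better ones at more and more tuples, we obtain by monotone convergence

$$\mathbf E f_n\le0\quad\text{for all }n. \tag{3}$$

Every tuple of blocks has positive probability, so $f$ is finite. We contradict (3) in four steps.

*Step 1: there is $k\ge0$ such that every path from $C$ to $C$ with label $w\in B^+$ has value at most $f(w)+k$.*

A path from $C$ to $C$ with label $z$ can be completed, by three standard paths with label $z$, to a closed path at $q$ with label $z^4$. Its value is therefore at most $f(z^4)+3\kappa|z|$.

Now split the given path according to $w=zw'z$. Both cutting states are in $C$. Replacing the two outer parts by standard paths from $q$ and to $q$ shows that the middle part has value at most $f(w)+2\kappa|z|$. Adding the three bounds proves the claim.

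A closed path at $q$ with label $ww'$, where $w,w'\in B^+$, is in $C$ after reading $w$. Hence

$$f(ww')\le f(w)+f(w')+2k. \tag{4}$$

Further, if a run chosen for $\xi\in E$ has counters $x$ after block $j$, then every piece of it starting there has value at least $-y\cdot x$. So $f(b_{j+1}\cdots b_{j+n})\ge-y\cdot x-k$ for all $n\ge1$. By stationarity,

$$\mathbf P(\inf_nf_n>-\infty)>0. \tag{5}$$

*Step 2: $f$ is unbounded above.*

Follow one of the chosen runs from the end of block $j$, and let a deterministic finite automaton for $B^+$ read its label. The counters $x$ are nonnegative and all unbounded, so $y\cdot x$ is unbounded along the run. Thus some piece of the run has positive value and is closed both in the net and in the automaton. Stop the run at a later $i$ with $p_i=q$, and repeat this piece. We obtain closed paths at $q$ with labels in $B^+$ and arbitrarily large values.

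*Step 3: $f_n\to\infty$ with positive probability.*

Suppose first that $f\ge-M$ on $B^+$, where $M\ge0$. Almost surely every finite string $w$ of blocks occurs in $b_1,b_2,\dots$. After it has occurred, (2) gives $f_n\ge f(w)-2M$. By Step 2, $f_n\to\infty$ almost surely.

Suppose instead that $f$ is unbounded below. Given integers $A$ and $M$, choose a string $w$ of blocks with $f(w)<-M-A-2k$. Whenever $f_n\le A$, the next blocks form $w$ with a fixed positive conditional probability, and then (4) takes the sequence below $-M$. By Lévy's law, almost surely, if $f_n\le A$ infinitely often then $\inf_nf_n<-M$. So almost surely either $f_n\to\infty$ or $\inf_nf_n=-\infty$. Now apply (5).

*Step 4: $\mathbf Ef_n>0$ for some $n$.*

By Step 3 there is $h\ge1$ with

$$\delta=\mathbf P(f_n\ge1\text{ for all }n\ge h)>0.$$

Call $i\ge0$ *good* if $f(b_{ih+1}\cdots b_{ih+n})\ge1$ for all $n\ge h$. By the ergodic theorem, the good indices almost surely have density $\delta$. If $i_1<\dots<i_r$ are the good indices below $t$, then cutting at them and using (2) gives $f_{th}\ge f_{i_1h}+r$. Thus $\liminf_t f_{th}/t\ge\delta$ almost surely.

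Apply Fatou's lemma to the nonnegative variables $(f_{th}+\kappa|b_1\cdots b_{th}|)/t$, and the strong law to the block lengths. This gives $\liminf_t\mathbf Ef_{th}/t\ge\delta$, contrary to (3). ∎

We can now prove the first half of (III).

THEOREM 7. *The set of nets $\mathfrak A$ with $\mu(K(\mathfrak A))>0$ is recursively enumerable.*

*Proof.* We claim that $\mu(K(\mathfrak A))>0$ if and only if there are $u$, $\hat c$, a folding $\mathfrak B$ of $\mathfrak A_{\hat c}$, and a state $q$ of $\mathfrak B$ such that

(a) $u$ leads to $\hat c$;

(b) every configuration of $\mathfrak B$ with state $q$ can be covered from the initial one;

(c) $q$ is favourable in $\mathfrak B$.

This suffices, since (a) and (b) are decidable and (c) is enumerable.

If the conditions hold, (b), (c) and Lemma 5 give $\mu(I(\hat c))>0$, and Lemma 3 gives $\mu(K(\mathfrak A))>0$.

Conversely, let $\mu(K(\mathfrak A))>0$. The union in Lemma 3 is countable, so (a) holds for some $u,\hat c$ with $\mu(I(\hat c))>0$. For some folding $\mathfrak B$ of $\mathfrak A_{\hat c}$, the labels of unbounded runs then form a non-null set. Lemma 6 supplies $q$ satisfying (c), and Lemma 1 gives (b). ∎

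Let $\mathfrak A_0,\mathfrak A_1,\dots$ be an effective list of all nets in order of nondecreasing description length. Identification by enumeration **[Go]**, with hypotheses also discarded by Theorem 7, now yields our main result.

THEOREM 8. *One can construct a generally recursive $F:X^*\to\mathbb N$ with the following properties.*

(a) *$w\in\operatorname{Pr}(\mathfrak A_{F(w)})$ for every $w$, and $F$ is nondecreasing along every sequence.*

(b) *The limit $\lim_nF(\xi(1)\cdots\xi(n))$ exists in $\mathbb N$ if and only if $\xi\in\mathfrak N_P$.*

(c) *For $\xi\in\mathfrak N_P$, this limit is the least $s$ such that $K(\mathfrak A_s)$ is a null set containing $\xi$.*

*Proof.* Let $F(w)$ be the least $s$ such that $w\in\operatorname{Pr}(\mathfrak A_s)$ and $\mathfrak A_s$ does not appear in the first $|w|$ steps of the enumeration of Theorem 7. Both conditions are decidable. A net with $K=\{w0^\omega\}$ meets them, so $F$ is total. An index excluded at $w$ is excluded at every extension of $w$. This proves (a).

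An index $s$ is never excluded along $\xi$ exactly when $\xi\in K(\mathfrak A_s)$ and $\mu(K(\mathfrak A_s))=0$. If such indices exist, $F$ converges to the least of them; otherwise it tends to infinity. Corollary 4 completes the proof. ∎

The same construction, applied to the deterministic nets without counters, gives an operator for $\mathfrak N_R$ as in **[Li]**. For the full list, an intermediate hypothesis $\mathfrak A_s$ may have $\mu(K(\mathfrak A_s))>0$. Nevertheless, every hypothesis can be read as a name of a test, as the framework of **[Li]** requires.

THEOREM 9. *One can construct, uniformly in $s$, totally recursive tests $Y^s$ such that $\mathfrak N_{Y^s}=K(\mathfrak A_s)$ if this set is null, and $\mathfrak N_{Y^s}=\varnothing$ otherwise. One can also construct a totally recursive test $Y$ with $\mathfrak N_P\subseteq\mathfrak N_Y$.*

*Proof.* Given $s$ and $k$, search for $n\ge k$ such that $\operatorname{Pr}(\mathfrak A_s)\cap X^n$ has at most $2^{n-k}$ elements. At the same time, wait for $\mathfrak A_s$ to appear in the enumeration of Theorem 7. At least one search succeeds. Let $Y^s_k$ be $\operatorname{Pr}(\mathfrak A_s)\cap X^n$ if the first search succeeds first, and empty otherwise.

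If $K(\mathfrak A_s)$ is null, the first case always occurs and $\mathfrak N_{Y^s}=K(\mathfrak A_s)$. Otherwise $Y_k^s=\varnothing$ as soon as $2^{-k}<\mu(K(\mathfrak A_s))$.

Finally put $Y_k=\bigcup_sY^s_{k+s+1}$. The terms with $s\ge t$ contribute measure at most $2^{-k-t}$. So $\mu(Y_kX^\omega)$ is computable and at most $2^{-k}$. The inclusion follows from Corollary 4. ∎

To see that more sequences are recognized than before, let $\mathfrak N_D$ be the union of the null sets $L(\mathfrak A)$ with $\mathfrak A$ deterministic. We use the classical fact that a real random walk with integrable steps, if bounded below with positive probability, has positive mean step or is constant.

THEOREM 10. $\mathfrak N_R\subsetneq\mathfrak N_D\subsetneq\mathfrak N_P$.

*Proof.* The inclusions are clear from the description of $\mathfrak N_R$ by missing subwords. The net with one accepting state which starts at $0$, adds $1$ on reading $1$ and subtracts $1$ on reading $0$ accepts a null set. This set contains the concatenation of all words $1^{|w|}w$, which omits no subword. So the first inclusion is strict.

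For the second, cut sequences into *pieces* $0^m10^n1$. Consider a one-counter net $\mathfrak A$, without silent transitions, which returns to its only accepting state exactly at the end of each piece. In each piece it guesses a sign $\sigma$, adds $3\sigma$ for each of the first $m$ zeros, subtracts $3\sigma$ for each of the next $n$, and subtracts $4$ at the end. The better guess has effect $\varphi=3|m-n|-4$. Since $\mathbf Em=\mathbf En=1$ and $\mathbf E\min(m,n)=1/3$, we have $\mathbf E\varphi=0$. So $L(\mathfrak A)$ is null.

Let $U$ be the set of products of pieces lying in $\operatorname{Pr}(\mathfrak A)$. We claim that, if $\mathfrak D$ is deterministic and $K(\mathfrak D)$ is null, then every $u\in U$ has a proper extension in $U\setminus\operatorname{Pr}(\mathfrak D)$. Treating all such $\mathfrak D$ in turn then gives a sequence which lies in $L(\mathfrak A)$ by König's lemma, and outside $\mathfrak N_D$ by Lemma 2.

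Suppose the claim fails for $\mathfrak D$ and $u$. Represent missing transitions of $\mathfrak D$ by an absorbing failure state, with zero effects. Choose $r\ge1$ such that $0^r$ and $0^{2r}$ act alike on the states. Define a new distribution $\nu$ on pieces, still of full support, by moving a small mass from $(m,n)=(r,r)$ to $(r,2r)$, and the same mass from $(2r,2r)$ to $(2r,r)$.

Under $\nu$ the mean of $\varphi$ is positive, and an initial piece $0^m11$ can raise the counter arbitrarily. So, with positive probability, $u$ followed by independent $\nu$-pieces has an infinite run in $\mathfrak A$, and hence in $\mathfrak D$. Choose a state $q$ of $\mathfrak D$ such that, with positive probability, this run exists and visits $q$ between pieces infinitely often.

From any state of $\mathfrak D$, the four altered pieces lead to the same state, and their effects satisfy

$$\operatorname{eff}(r,r)+\operatorname{eff}(2r,2r)=\operatorname{eff}(r,2r)+\operatorname{eff}(2r,r).$$

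Thus $\mu$ and $\nu$ induce the same finite Markov chain on the states between pieces, with the same mean effect from each state. The excursions from the recurrent state $q$ therefore have the same mean effect under both distributions. They have integrable length, and the same excursions are possible.

By the fact recalled above, each counter either has positive mean effect or is left unchanged by every excursion. Almost every infinite run under $\nu$ which visits $q$ infinitely often contains every possible excursion. So its values at $q$ of the unchanged counters suffice for every excursion, while its other counters tend to infinity. From a sufficiently late configuration of such a run, the strong law gives an infinite run with positive $\mu$-probability. Hence $\mu(K(\mathfrak D))>0$, a contradiction. ∎

Next we show that Theorem 7 cannot be strengthened to a decision procedure. The simulation is adapted from the undecidability proof for bounded universality in **[ABHT]**; in particular, modes 3 and 4 below are taken from there.

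THEOREM 11. *The property $\mu(K(\mathfrak A))=0$ is $\Pi^0_1$-complete, already for nets with two counters and no silent transitions.*

*Proof.* By Theorem 7, it suffices to reduce halting to positive measure. Take a deterministic two-register machine, started with empty registers. View it as a graph whose edges increment a register, decrement a positive register, or confirm that a register is zero. It halts when no edge is permitted.

Use the alphabet consisting of the edges and two letters $a,\#$. It is converted to $X$ by reading bits in groups of fixed length and mapping the groups onto the alphabet; a random sequence still contains every word almost surely.

We first describe a finite automaton with weights in $\{-1,0,1\}$. It reads each segment ending in $\#$ in one of the following modes, chosen afresh. Unmentioned weights are zero.

0. Verify that the segment is not of the form $\tau a^m\#$, with $\tau$ a path in the graph from the initial vertex.
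1. Give weight $-1$ to each edge and $+1$ to each $a$.
2. Give weight $+1$ to each edge and $-1$ to each $a$.
3. Choose a register and use its changes as weights. Stop doing so at a chosen zero test of that register, which gets weight $-1$.
4. Choose a register and use the negatives of its changes as weights. Stop doing so at a chosen decrement of that register, which gets weight $0$.

In modes 3 and 4 the stop must occur before $\#$.

The net first reads $a^n\#$, for any $n$, and thereby sets its counters to $(n,0)$. It then simulates the automaton, giving effect $(v,-v)$ to a transition of weight $v$. For $v=1$, effect $(0,0)$ is allowed as well. The first counter thus stays in $[0,n]$, and its change never exceeds the weight.

Suppose the machine halts after $h$ steps. Then every segment can be read with total weight at least $0$, and with weight at least $-(h+1)$ on each interval. Indeed, use mode 0 if possible. For $\tau a^m\#$ with $|\tau|\le h$, use mode 1 if $m\ge|\tau|$ and mode 2 otherwise. If $|\tau|>h$, one of its first $h+1$ edges is not permitted; stop at the first such edge in mode 3 or 4.

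In a concatenation of these readings, every interval has weight at least $-2(h+1)$. Take $n=2(h+1)$ and use the additional effect $(0,0)$ only when the first counter equals $n$. That counter then always equals $n$ plus the weight read since it last equalled $n$, so it stays nonnegative. Almost every continuation of $a^n\#$ therefore has a run.

Suppose the machine does not halt. Given $n$, let $\tau$ consist of its first $n+1$ steps. On the segment $\tau a^{n+1}\#$, mode 0 is unavailable. Modes 1 and 2 fail because they contain an interval of weight $-(n+1)$. Modes 3 and 4 have total weight at most $-1$. So no run beginning with $a^n\#$ can later read $\#(\tau a^{n+1}\#)^{n+1}$. Taking the union over $n$, we see that $K$ is null. ∎

It remains to prove (IV). For a context-free language $G\subseteq X^*$, let $\operatorname{Pr}(G)$ be the set of initial words of members of $G$; it is decidable uniformly in the grammar. Let $K(G)$ be the set of sequences all of whose initial words are in $\operatorname{Pr}(G)$. We call these sets *closed context-free*. The next lemma realizes their measure as the idle probability of a last-in, first-out queue, for which the formula $1-\rho$ is classical.

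LEMMA 12. *From a deterministic Turing machine $M$ one can construct a context-free language $G$ with $GG\subseteq G$, $00\in G$, and*

$$\mu(K(G))=1-\rho,\qquad \rho=\sum\{2^{-j}:\ j\ge1,\ M\text{ halts on }j\}.$$

*Proof.* For $j\ge0$ and $x\in X^n$, define the *token*

$$t(j,x)=1^j0\;1x(1)\,1x(2)\cdots1x(n)\;0.$$

The tokens form a prefix code of total measure $1$. A token with $j=0$ is a *supply*. If $M$ halts on $j\ge1$, let $x_j$ be the binary code of this computation, with alternate configurations reversed, and call $D_j=t(j,x_j)$ a *demand*. All other tokens are *idle*. By the construction for invalid computations in **[Ha]**, the idle tokens form a context-free language, effectively in $M$.

The supply $t(0,x_j^{\rm rev})$ is said to *fit* $D_j$. If $D_j$ has probability $\alpha_j$, this supply has probability $2^j\alpha_j$.

Let $G$ be the least language which contains $\lambda$, all supplies and all idle tokens, is closed under concatenation, and satisfies

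$$t(0,x^{\rm rev})\,G\,t(j,x)\subseteq G\qquad(j\ge1,\ x\in X^*). \tag{6}$$

It is context-free. By induction, deleting the last token of a word of $G$ leaves a word of $G$. Hence $\mu(K(G))=\lim_n\mathbf P(t_1\cdots t_n\in G)$ for independent random tokens $t_i$.

Read a string of tokens backwards with a stack. Push each demand, pop the top demand when a fitting supply is read, and otherwise do nothing. We claim that the string is in $G$ exactly when it takes the empty stack to the empty stack.

If it does so, the pushes and pops are properly nested and give a derivation. Conversely, by induction, a word of $G$ takes any stack $\sigma$ to a bottom part of $\sigma$. The only case needing comment is (6) with $t(j,x)$ a demand. That demand is either removed by the inner word, or is on top afterwards and is removed by the fitting supply.

Thus $\mathbf P(t_1\cdots t_n\in G)$ is the $n$-step return probability of a Markov chain to the empty stack, which is an aperiodic state. By the renewal theorem it converges to the reciprocal of the mean return time. The limit is zero if that mean is infinite or return is uncertain.

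Let $a_k$ be the expected number of steps made from height $k$ up to the first return, so $a_0=1$. Let $a_{k,j}$ count only those steps with $D_j$ on top. The expected number of pushes of $D_j$ from height $k$ is $\alpha_ja_k$. The expected number of its pops from height $k+1$ is $2^j\alpha_ja_{k+1,j}$. Hence $a_{k+1,j}\le2^{-j}a_k$ and $a_k\le\rho^k$, with equality if return is certain.

If $\rho<1$, then $\sum a_k$ is finite, so return is certain and its mean time is $1/(1-\rho)$. If $\rho=1$, return is uncertain or has infinite mean time. In both cases the limit is $1-\rho$. ∎

Combining this with the locking argument of **[Blu]**, we obtain

THEOREM 13. *There are no generally recursive $F:X^*\to\mathbb N$ and family $(H_s)$ of sets, effective or not, with the following property: on every member $\xi$ of a closed context-free null set, $F$ converges to an $s$ for which $H_s$ is a closed null set containing $\xi$.*

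*Proof.* Suppose they exist, and let $G$ be constructed from $M$ as in Lemma 12. Call $w\in\operatorname{Pr}(G)$ a *lock* if $F(w')=F(w)$ for every extension $w'\in\operatorname{Pr}(G)$ of $w$. The existence of a lock is a $\Sigma^0_2$ property of $M$.

If $K(G)$ is null, there is a lock. Otherwise successive extensions would produce a member of $K(G)$ on which $F$ diverges.

If $\mu(K(G))>0$, there is no lock. For suppose $w$ is one, and let $g\in G$ extend $w$. Since $gK(G)\subseteq K(G)$, the set $K(G)\cap wX^\omega$ has positive measure. The sequence $g0^\omega$ lies in $K(G)$, and its singleton is a closed context-free null set. So $H_{F(w)}$ is a closed null set containing $g0^\omega$. As $g$ varies, these sequences are dense in $K(G)\cap wX^\omega$. This set is therefore contained in $H_{F(w)}$, a contradiction.

By Lemma 12, a lock thus exists exactly when $M$ halts on every $j\ge1$. This property is $\Pi^0_2$-complete, and so is not $\Sigma^0_2$. ∎

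This establishes (I)–(IV). The minimality in Theorem 8 refers to the closed laws $K(\mathfrak A)$, and we obtain no bound on the time at which the last hypothesis appears. We leave open whether Theorem 7 holds for the closed sets of nondeterministic one-counter automata with a zero test, which lie between one-counter nets and pushdown automata.

## References

1 **[ABHT]**. S. Almagor, U. Boker, P. Hofman and P. Totzke, *Parametrized universality problems for one-counter nets*, CONCUR 2020; arXiv:2005.03435.

2 **[ACMSS]**. P. A. Abdulla, R. Ciobanu, R. Mayr, A. Sangnier and J. Sproston, *Qualitative analysis of VASS-induced MDPs*, FoSSaCS 2016; arXiv:1512.08824.

3 **[AlQu]**. M. Allahbakhshi and A. Quas, *Class degree and relative maximal entropy*, Trans. Amer. Math. Soc. **365** (2013).

4 **[BjHa]**. M. Björklund and T. Hartnick, *Biharmonic functions on groups and limit theorems for quasimorphisms along random walks*, Geom. Topol. **15** (2011); arXiv:1005.0077.

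5 **[Blu]**. L. Blum and M. Blum, *Toward a mathematical theory of inductive inference*, Information and Control **28** (1975).

6 **[EKM]**. J. Esparza, A. Kučera and R. Mayr, *Model checking probabilistic pushdown automata*, LICS 2004.

7 **[FiSk]**. O. Finkel and M. Skrzypczak, *On the expressive power of non-deterministic and unambiguous Petri nets over infinite words*, Fund. Inform. **183** (2021), 243–291.

8 **[Go]**. E. M. Gold, *Language identification in the limit*, Information and Control **10** (1967).

9 **[Ha]**. J. Hartmanis, *Context-free languages and Turing machine computations*, Proc. Sympos. Appl. Math. **19**, Amer. Math. Soc., 1967.

10 **[KaMi]**. R. M. Karp and R. E. Miller, *Parallel program schemata*, J. Comput. System Sci. **3** (1969).

11 **[Ke]**. H. Kesten, *Sums of stationary sequences cannot grow slower than linearly*, Proc. Amer. Math. Soc. **49** (1975).

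12 **[Li]**. R. Lindner, *On the theory of inference operators*, Proceedings of the International Congress of Mathematicians, Vancouver, 1974.

13 **[MiOt]**. J. Michaliszyn and J. Otop, *Non-deterministic weighted automata evaluated over Markov chains*, J. Comput. System Sci. **108** (2020).

14 **[Sch]**. C. P. Schnorr, *Zufälligkeit und Wahrscheinlichkeit*, Lecture Notes in Math., vol. 218, Springer, 1971.

15 **[St]**. L. Staiger, *Rich ω-words and monadic second-order arithmetic*, Computer Science Logic (CSL '97), Lecture Notes in Comput. Sci., vol. 1414, Springer, 1998.
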